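# NOTES ON UNIVERSAL ALGORITHMS FOR PROBABILISTIC CROSS-MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two catalogues list noisy, unlabelled positions of the same $n\ge2$ objects in dimension $d\ge 2$. We call a matching algorithm *universal* if, for all true positions, its error probability has the same small-noise exponent as that of an oracle who knows the set of these positions. When does such an algorithm exist? For noise densities $\exp(-(1+o(1))\|z\|^\beta)$, with any norm and any $\beta\ge1$, we prove that one exists if and only if $\|u+v\|+\|u-v\|\le 2(\|u\|^\beta+\|v\|^\beta)^{1/\beta}$ for all $u,v$. Gaussian tails are therefore critical: no universal algorithm exists for $\beta>2$, and for $\beta=2$ one exists only for Euclidean norms. For the Euclidean norm we compute the largest fraction of the oracle exponent that can be guaranteed. It is determined by regular polygons, and the assignment problem with cost $|x-y|^p$, $1\le p\le2$, attains it for all $\beta$ at once. This also gives the sharp separation threshold for large catalogues in fixed dimension.

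## 1. Introduction

An astronomer who compares two catalogues has to decide which entries describe the same object, and a standard method is to solve an assignment problem [3]. The true positions are not available, so one algorithm must serve for all of them. Khalife [11] asked whether an algorithm that is oblivious to the distribution of the observations can maximize the probability of a correct matching, and which cost one should use. These notes study a quantitative form of that question: for which noise laws can we ignore the positions without losing anything in the error exponent?

We fix $d\ge2$, $n\ge 2$, a norm $\|\cdot\|$ on $\mathbb R^d$ and a real $\beta\ge1$. A *configuration* $\theta=(\mu,\tau)$ consists of distinct points $\mu_1,\dots,\mu_n$ and a permutation $\tau\in\mathfrak S_n$. We observe

$$x_i=\mu_i+\sigma\epsilon_i,\qquad y_{\tau(i)}=\mu_i+\sigma\epsilon_i'.$$

The $2n$ noise vectors are independent, with a continuous positive density $f$ such that

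$$-\log f(z)=(1+o(1))\,\|z\|^\beta\qquad(z\to\infty).$$

Gaussian noise has $\beta=2$ and a Euclidean norm. Independent Laplace coordinates give $\beta=1$ and the $\ell_1$ norm.

The *sky* of $\theta$ is the unlabelled set $S=\{\mu_1,\dots,\mu_n\}$. Its *separation* $\delta(S)$ is the least $\|\cdot\|$-distance between two of its points. An algorithm $\mathcal A$ is a measurable guess of $\tau$, which may be randomized and may depend on $\sigma$ and $f$. Let $R_\sigma(\mathcal A,S)$ be its largest error probability over the configurations with sky $S$, and put

$$E(\mathcal A,S)=\liminf_{\sigma\to0}\,-\sigma^\beta\log R_\sigma(\mathcal A,S),\qquad E^*(S)=\sup_{\mathcal A}E(\mathcal A,S).$$

In the supremum the algorithm can be tailored to $S$, so $E^*(S)$ is the exponent of an oracle. The *efficiency* of $\mathcal A$ is $\inf_S E(\mathcal A,S)/E^*(S)$, taken over all skies of $n$ points. We call $\mathcal A$ *universal* if its efficiency is $1$.

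We show (Proposition 2) that a universal algorithm exists if and only if

$$\|u+v\|+\|u-v\|\le 2\left(\|u\|^\beta+\|v\|^\beta\right)^{1/\beta}\qquad\text{for all }u,v\in\mathbb R^d. \tag{Q}$$

In particular, the answer does not depend on $n$. For the Euclidean norm $|\cdot|$ we also find the best possible efficiency (Proposition 3):

$$\Gamma_n(\beta)=\min\Big\{1,\ \min_{2\le k\le n}k\,\gamma_k^{-\beta}\Big\},\qquad \gamma_k=2\cos\frac{\pi}{2k}.$$

For every $1\le p\le2$, it is attained by solving

$$\min_{\tau\in\mathfrak S_n}\ \sum_{i=1}^n|x_i-y_{\tau(i)}|^p. \tag{1}$$

For Gaussian noise in this model, Collier and Dalalyan [5] determined the minimax separation up to a constant factor, and left open the constant in the exponent of the risk. Their rate has since been extended to unknown scalings and translations [9]. For random positions, Kunisky and Niles-Weed [12] analysed least squares and asked whether other powers of the distance do better. Schwengber and Oliveira [15] obtained minimax rates for random positions beyond Gaussian noise. We are not aware of an earlier criterion for universality in matching, or of an earlier computation of the best efficiency.

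Comparing error exponents with an informed rule, and reducing the comparison to pairs of parameters, goes back to Rukhin [13] and to Feder and Merhav [8]. The work here consists in solving the resulting geometric problem. Condition (Q) is a weak form of Enflo's roundness [7], and for $\beta=2$ it characterizes Euclidean norms by a theorem of Schoenberg [14].

## 2. Example with two objects

A single pair of objects determines the oracle exponent, and a single pair already forces (Q). For $z=(z_1,\dots,z_{2n})\in(\mathbb R^d)^{2n}$ let $N(z)=(\sum_j\|z_j\|^\beta)^{1/\beta}$. Let $m(\theta)$ be the list of the $2n$ observations in the absence of noise, and let $\rho(S)=2^{1/\beta}\delta(S)/2$.

**Proposition 1.** *For every sky, $E^*(S)=\rho(S)^\beta=2(\delta(S)/2)^\beta$. If a universal algorithm exists, then (Q) holds.*

**Lemma 1.**

*(a) For a fixed number $M$ of noise vectors, $\mathbb P(\sum_{j\le M}\|\epsilon_j\|^\beta\ge t)\le e^{-(1-o(1))t}$ as $t\to\infty$.*

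*(b) Fix $\theta$ and $z$. As $\sigma\to0$, on the $N$-ball of radius $\sigma$ around $z$, the density of the observations is at least*
$$\sigma^{-2nd}\exp\big(-\sigma^{-\beta}(N(z-m(\theta))^\beta+o(1))\big).$$

*(c) Let $\theta,\theta'$ have skies $S,S'$ and different permutations. For every $z$ and every $\mathcal A$,*
$$E(\mathcal A,S)\le N(z-m(\theta))^\beta\quad\text{or}\quad E(\mathcal A,S')\le N(z-m(\theta'))^\beta.$$

*Proof.* For each $\varepsilon\in(0,1)$ there is $C$ such that
$$C^{-1}e^{-(1+\varepsilon)\|z\|^\beta}\le f(z)\le Ce^{-(1-\varepsilon)\|z\|^\beta}.$$
The upper bound and Chernoff's inequality give (a), and the lower bound gives (b).

At each point of the ball in (b), the probabilities of not returning $\tau$ and of not returning $\tau'$ add up to at least $1$. Hence one of them has mean at least $1/2$ over the ball, along a sequence $\sigma\to0$. The volume of the ball is a constant times $\sigma^{2nd}$, so (c) follows from (b). □

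We will apply (c) to configurations built from polygons. Let $2\le k\le n$, and let $z_1,\dots,z_{2k}$ be a closed polygon whose odd vertices are distinct and whose even vertices are distinct. Set
$$\mu_i=z_{2i-1},\qquad \mu_i'=z_{2i},\qquad \tau=\mathsf{Id},\qquad \tau'=(1\,2\,\cdots\,k).$$
Complete both configurations with the same $n-k$ points, far from the polygon and from each other. The two separations are those of the odd and of the even vertices, and

$$N(m(\theta)-m(\theta'))^\beta=\sum_{j=1}^{2k}\|z_{j+1}-z_j\|^\beta. \tag{2}$$

*Proof of Proposition 1.* Two different vectors $m(\theta)$ with sky $S$ differ in at least two entries, so they are at distance at least $2\rho(S)$. The rule that selects the nearest of them can err only if the noise has $N$-norm at least $\rho(S)$. Lemma 1(a) gives $E^*(S)\ge\rho(S)^\beta$. Exchanging a closest pair in the second catalogue gives two such vectors at distance exactly $2\rho(S)$. Lemma 1(c) at their midpoint gives the reverse inequality.

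If $\mathcal A$ is universal, then

$$N(m(\theta)-m(\theta'))\ge\rho(S)+\rho(S')\qquad\text{whenever }\tau\ne\tau'. \tag{3}$$

Otherwise a point $z$ of the segment $[m(\theta),m(\theta')]$ would contradict Lemma 1(c). By (2), inequality (3) for the parallelogram $0,u,u+v,v$ is exactly (Q). The excluded cases $u=\pm v$ are trivial. □

## 3. Existence of a universal algorithm in the general case

We now prove the converse. The following notations are used throughout this section:

- $\eta=2-\beta$, and $q=\beta/(\beta-1)$ is the conjugate exponent.
- For a closed polygon, $s_j=z_{j+1}-z_j$ are the sides and $D_j=s_j+s_{j+1}$ are the short diagonals. Indices are cyclic.
- $\operatorname{av}$ denotes the average over the index.

**Proposition 2.** *Let $d\ge2$, $n\ge2$ and $\beta\ge1$. A universal algorithm exists if and only if (Q) holds. In particular:*

*(a) if $\beta>2$, there is none, whatever the norm;*

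*(b) if $\beta=2$, there is one if and only if the norm comes from an inner product;*

*(c) for the $\ell_r$ norm, $1\le r\le\infty$, there is one if and only if $\beta\le\min(r,r')$, where $1/r+1/r'=1$.*

The main difficulty is a confusion between three objects, for which Gaussian noise leaves no slack. To handle it we first need a quantitative version of Schoenberg's theorem. Like Day [6], we use an extremal ellipse.

**Theorem 1** ([10], see also [1]). *Given a norm on a plane, let $|\cdot|$ be the Euclidean norm whose unit disc is the ellipse of largest area in the unit ball. Then $|z|/\sqrt2\le\|z\|\le|z|$. Moreover, there are points $a_i$ with $|a_i|=\|a_i\|=1$ and weights $c_i>0$ of sum $2$ such that $\sum_ic_i(a_i\cdot z)^2=|z|^2$ for all $z$.*

**Lemma 2.** *If (Q) holds and $1.9\le\beta\le2$, then on every two-dimensional subspace the norm of Theorem 1 satisfies $(1-0.9\eta)|z|\le\|z\|\le|z|$.*

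*Proof.* Let $\kappa=2^{\eta/(2-\eta)}$. This is convex in $\eta$ and $2^{1/19}<1.0372$, so $\kappa-1\le0.372\eta$. By (Q) and the power mean inequality,
$$(\|u+v\|+\|u-v\|)^2\le4\kappa(\|u\|^2+\|v\|^2).$$
Let $\varphi(\alpha)=\|(\cos\alpha,\sin\alpha)\|\le 1$ in orthonormal coordinates. Take $u$ of Euclidean length $\cos t$ in direction $\alpha$, and $v$ orthogonal to it, of Euclidean length $\sin t$. We get

$$(\varphi(\alpha+t)+\varphi(\alpha-t))^2\le4\kappa\left(\varphi(\alpha)^2+(1-\varphi(\alpha)^2)\sin^2t\right). \tag{4}$$

Let $\nu=\varphi(\alpha_0)\ge1/\sqrt2$ be the minimum of $\varphi$, and suppose $\nu<1$. By Theorem 1, every direction is within $\pi/4$ of some $\pm a_i$. Hence $\alpha_0$ lies in an arc of length at most $\pi/2$ at whose ends $\varphi=1$. There are two cases.

- *$\alpha_0$ is within $\pi/6$ of an end.* Then (4) at $\alpha_0$ gives $(1+\nu)^2\le\kappa(3\nu^2+1)$. Thus
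$$2\nu(1-\nu)\le(\kappa-1)(3\nu^2+1)\le4\nu(\kappa-1),$$
and $1-\nu\le2(\kappa-1)$.

- *$\alpha_0$ is within $\pi/12$ of the midpoint.* Let $\varphi_1$ be the value of $\varphi$ at the midpoint. There, (4) gives $\varphi_1^2\ge2/\kappa-1\ge(2-\kappa)^2$. Now use (4) at $\alpha_0$, together with $(\varphi_1+\nu)^2\ge4\varphi_1\nu$:
$$2-\kappa\le\varphi_1\le\kappa\nu+\kappa\sin^2\!\big(\tfrac\pi{12}\big)\big(1+\tfrac1\nu\big)(1-\nu)\le\nu+(\kappa-1)+0.17(1-\nu).$$

In both cases $1-\nu\le2(\kappa-1)/0.83\le0.9\eta$. □

**Lemma 3.** *Suppose (Q) holds and $1<\beta\le2$. If a closed hexagon satisfies $\|D_j\|+\|D_{j+3}\|\ge2$ for all $j$, then $\sum_j\|s_j\|^\beta\ge2$.*

*Proof.* Suppose on the contrary that $\operatorname{av}\|s_j\|^\beta<1/3$. Put $\ell_j=\|s_{j+1}-s_{j-1}\|$ and $W=1+0.52\eta$.

**Claim 1.** $\operatorname{av}\big(\frac{2+\ell_j}3\big)^\beta\le W$.

We first derive a contradiction from the claim. Define
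$$v_j=\tfrac13\big(s_{j+1}-s_{j-1}+D_{j+1}-D_{j+4}\big).$$
Since $s_{j+1}-s_{j-1}=D_j-D_{j-1}$ and $D_{j-2}+D_j+D_{j+2}=0$, we have $v_j-v_{j+1}=D_j$. So for every $\lambda\ge1$,
$$(\lambda+1)D_j=(\lambda s_j+v_j)+(\lambda s_{j+1}-v_{j+1}).$$
Let $\xi_j=\frac12(\|D_{j+1}\|+\|D_{j+4}\|)-1\ge0$. Then $\operatorname{av}\|D_j\|=1+\operatorname{av}\xi_j$ and $\|v_j\|\le\frac{2+\ell_j}3+\frac23\xi_j$. The triangle inequality, (Q), concavity and the claim give

$$
\begin{aligned}
(\lambda+1)(1+\operatorname{av}\xi_j)&\le\operatorname{av}\big(\|\lambda s_j+v_j\|+\|\lambda s_j-v_j\|\big)\\
&\le2\operatorname{av}\Big(\lambda^\beta\|s_j\|^\beta+\big(\tfrac{2+\ell_j}3\big)^\beta\Big)^{1/\beta}+\tfrac43\operatorname{av}\xi_j\\
&<2\big(\lambda^\beta/3+W\big)^{1/\beta}+\tfrac43\operatorname{av}\xi_j.
\end{aligned}
$$

Therefore $(\lambda+1)^\beta<2^\beta(\lambda^\beta/3+W)$. Choose $\lambda=(3W)^{q-1}$, so that $\lambda^\beta/3=\lambda W$. The inequality becomes $\lambda+1<2^qW^{q-1}$, that is,
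$$W^{1-q}<2^q-3^{q-1}.$$
Since $(q-1)\eta=q-2$, the left side is at least $1-0.52(q-2)$. The right side is concave on $[2,\infty)$. At $q=2$ it has value $1$ and derivative $-\log(27/16)<-0.52$. This is a contradiction.

*Proof of Claim 1.* Put $X=\beta(\operatorname{av}\ell_j-1)$ and $Y=\operatorname{av}\ell_j^\beta-1$. The $\ell_j$ are the side lengths of the two triangles with vertices $s_1,s_3,s_5$ and $s_2,s_4,s_6$.

*Step 1: $X\le2^{-\beta}Y$.* For a triple $a,b,c$ with sum $w$, apply (Q) to $u=3a$ and $v=b-c$:
$$\|w+2(a-c)\|+\|w+2(a-b)\|\le2\big(3^\beta\|a\|^\beta+\|b-c\|^\beta\big)^{1/\beta}.$$
Sum over the cyclic shifts of both triangles, and use $\|w+e\|+\|w-e\|\ge2\|e\|$ on the left. By concavity on the right and Bernoulli's inequality,
$$2^\beta(1+X)\le(2\operatorname{av}\ell_j)^\beta\le3^{\beta-1}+1+Y.$$
Concavity of $t\mapsto t^{\beta-1}$ gives $3^{\beta-1}+1\le2^\beta$, and the step follows.

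*Step 2: reduction to a bound on $Y$.* Let $h(t)=t^\beta-1-\beta(t-1)$. For $t\ge0$ we have $h(\frac{2+t}3)\le3^{-\beta}h(t)$. Indeed, both sides and their first derivatives vanish at $t=1$, and the second derivatives are ordered because $(2+t)^{\beta-2}\le t^{\beta-2}$. With Step 1, this gives
$$\operatorname{av}\big(\tfrac{2+\ell_j}3\big)^\beta\le1+\tfrac X3+3^{-\beta}(Y-X)\le1+c_\beta Y,\qquad c_\beta=\tfrac13-(1-2^{-\beta})\big(\tfrac13-3^{-\beta}\big).$$
The constant $c_\beta$ is positive and decreasing in $\beta$, with $c_1=1/3$, $c_{1.8}<0.2$ and $c_{1.9}<0.181$. It remains to check that $c_\beta Y\le0.52\eta$.

*Step 3: $\beta\le1.9$.* The triangle inequality gives $Y\le2^\beta/3-1$. If $\beta\le1.8$, then $c_\beta Y\le0.161/3<0.52\cdot0.2$. If $1.8\le\beta\le1.9$, then $c_\beta Y\le0.2\cdot0.25<0.52\cdot0.1$. In both cases $c_\beta Y\le0.52\eta$.

*Step 4: $\beta\ge1.9$.* A Euclidean norm satisfies $|u+v|^\beta+|u-v|^\beta\le2(|u|^\beta+|v|^\beta)$. By Lemma 2, applied in a plane containing $u$ and $v$,
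$$\|u+v\|^\beta+\|u-v\|^\beta\le2\Lambda\big(\|u\|^\beta+\|v\|^\beta\big),\qquad\Lambda=(1-0.9\eta)^{-2}.$$
By convexity on $[0,0.1]$, we have $\Lambda\le1+2.08\eta$. Let $K$ be the least constant such that $\sum\|a-b\|^\beta\le K\sum\|a\|^\beta$ for all triples $a,b,c$, the sums being cyclic. The triple $a+b,\,b+c,\,c+a$ has the same side lengths as $a,b,c$. Hence
$$\Big(1+\frac1K\Big)\sum\|a-b\|^\beta\le\sum\big(\|a-b\|^\beta+\|a+b\|^\beta\big)\le4\Lambda\sum\|a\|^\beta.$$
Minimality of $K$ yields $K+1\le4\Lambda$. Thus $Y\le K/3-1\le\frac43(\Lambda-1)\le2.78\eta$, and $c_\beta Y\le0.181\cdot2.78\,\eta\le0.52\eta$. □

*Proof of Proposition 2.* Necessity is part of Proposition 1.

We next determine what (Q) means for $\beta\ge2$. It then implies (Q) with exponent $2$. By Lemma 2 every plane is Euclidean, so the parallelogram law holds. Two orthogonal unit vectors violate (Q) if $\beta>2$, while Euclidean norms satisfy it for $\beta=2$. Thus (Q) forces $\beta\le2$, and (a) and (b) will follow from the equivalence.

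Assume (Q). It suffices to prove (3). Indeed, let $U_\tau$ be the union, over all $\mu$, of the open $N$-balls with centre $m(\mu,\tau)$ and radius $\rho(S)$. By (3) these open sets are disjoint. An algorithm that returns $\tau$ on $U_\tau$ can err only if the noise has $N$-norm at least $\rho(S)$. It is universal by Lemma 1(a).

Let $\tau\neq\tau'$. Form a bipartite multigraph on $S\sqcup S'$ with one edge per observation, joining its noiseless values under $\theta$ and $\theta'$. Every vertex has degree two. Since $\tau\ne\tau'$, some cycle has length $2k\ge4$. This cycle is a closed polygon whose short diagonals are alternately at least $\delta(S)$ and at least $\delta(S')$ in norm. Rescale so that $\delta(S)+\delta(S')=2$. Then (3) follows once we show $\sum_j\|s_j\|^\beta\ge2$.

- If $k\ge2^\beta$, use $\operatorname{av}\|s_j\|\ge\frac12\operatorname{av}\|D_j\|\ge\frac12$. It gives $\sum_j\|s_j\|^\beta\ge2k\,2^{-\beta}\ge2$. This covers all $k\ge4$, and all $k$ if $\beta=1$.
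- If $k=3$ and $\beta>1$, apply Lemma 3.
- If $k=2$, put $u=(s_1-s_3)/2$ and $v=(s_2-s_4)/2$. Then $u+v=D_1$ and $v-u=D_2$. By (Q) and convexity, $1\le\|u\|^\beta+\|v\|^\beta\le\frac12\sum_j\|s_j\|^\beta$.

For (c), testing (Q) on the first two basis vectors gives $\beta\le r$. Testing it on their sum and difference gives $\beta\le r'$. Conversely, let $t=\min(r,r')$. If $t=1$, then (Q) with exponent $1$ is the triangle inequality. If $t>1$, Clarkson's inequality [4] states that
$$\|u+v\|_r^{t'}+\|u-v\|_r^{t'}\le2\big(\|u\|_r^t+\|v\|_r^t\big)^{t'/t},\qquad 1/t+1/t'=1.$$
The power mean inequality then gives (Q) with exponent $t$, and hence with every smaller exponent. □

**Remark 1.** The algorithm in this proof depends only on the norm and on $\beta$. We make no claim about its running time. For the Euclidean norm, the next section provides an algorithm that runs in polynomial time.

## 4. Correct matching: sharp bounds in the isotropic case

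From now on $\|\cdot\|=|\cdot|$ is the Euclidean norm. We determine how much is lost when no universal algorithm exists.

**Notations.** Let $\mathcal A_p$ return any solution of Problem (1), computed for instance by the Hungarian algorithm. Note that $1\le\gamma_k^2\le k$, with $\gamma_k^2=k$ for $k=2,3$. Hence $\Gamma_n(\beta)=1$ exactly when $\beta\le2$. We write $\Gamma_\infty$ for the same minimum taken over all $k\ge2$; it is attained because $\gamma_k\le 2$.

**Proposition 3.** *Let $d\ge2$, $n\ge2$ and $\beta\ge1$. No algorithm has efficiency greater than $\Gamma_n(\beta)$. For every $p\in[1,2]$, the efficiency of $\mathcal A_p$ equals $\Gamma_n(\beta)$.*

For example, if $\beta=4$ and $n\ge3$, one can guarantee exactly one third of the oracle exponent. The proof rests on a deterministic bound for the noise along a wrongly matched cycle. The use of such cycles and of their Fourier modes follows [12].

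**Lemma 4.** *Let $k\ge2$ and $1\le p\le2$. With indices modulo $k$, suppose that $|\mu_{i+1}-\mu_i|\ge\delta>0$, and that the points $x_i=\mu_i+a_i$ and $y_i=\mu_i+b_i$ satisfy*
$$\sum_i|x_{i+1}-y_i|^p\le\sum_i|x_i-y_i|^p.$$
*Then*
$$T:=\sum_i\big(|a_i|^\beta+|b_i|^\beta\big)\ \ge\ 2(\delta/2)^\beta\min\{1,k\gamma_k^{-\beta}\}.$$

*Proof.* Put
$$e_i=\mu_{i+1}-\mu_i,\qquad A_i=b_i-a_i,\qquad C_i=b_i-a_{i+1},\qquad B_i=e_i-C_i,$$
and $w=\operatorname{av}A_i=\operatorname{av}C_i$. The hypothesis reads $\sum|B_i|^p\le\sum|A_i|^p$.

**Case $k=2$.** Write $B_1=-w+g$ and $B_2=-w-g$, where
$$g=e_1-\tfrac12(a_1+b_1)+\tfrac12(a_2+b_2).$$
Let $L=(|A_1|+|A_2|)/2$. Then $\big||A_1|-|A_2|\big|/2\le|w|\le L$. If $|g|>L$, we would have
$$|B_1|^p+|B_2|^p\ge(|g|+|w|)^p+(|g|-|w|)^p>(L+|w|)^p+(L-|w|)^p\ge|A_1|^p+|A_2|^p.$$
The first inequality uses concavity of $t^{p/2}$, and the last uses convexity of $t^p$. So $|g|\le L$, and
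$$\delta\le\tfrac12\sum_{i=1}^2\big(|a_i-b_i|+|a_i+b_i|\big)\le\sum_{i=1}^2\big(|a_i|^2+|b_i|^2\big)^{1/2}.$$
The right side is at most $2^{1-1/\beta}T^{1/\beta}$ if $\beta\le2$, and at most $2^{3/2-2/\beta}T^{1/\beta}$ if $\beta\ge2$. These are the required bounds.

**Case $k\ge3$.** We first show that $\operatorname{av}|e_i-z|\ge\delta$ for every $z$. Recall that $\sum e_i=0$. For $|z|\ge\delta$ the bound is Jensen's inequality. For $|z|\le\delta$ it follows by averaging
$$|e_i-z|\ge|e_i|-\frac{e_i\cdot z}{|e_i|}\ge\delta-\frac{e_i\cdot z}{\delta},$$
where the last difference equals $(|e_i|-\delta)\big(1+\frac{e_i\cdot z}{\delta|e_i|}\big)\ge0$.

Take $z=w/2$. Since $1\le p\le2$, the hypothesis gives $\operatorname{av}|B_i|\le(\operatorname{av}|A_i|^2)^{1/2}$. Therefore
$$\delta\le\Phi(a,b):=\big(\operatorname{av}|A_i|^2\big)^{1/2}+\operatorname{av}|C_i-w/2|.$$
The function $\Phi$ is a seminorm in $(a,b)$. We bound it in two ways.

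First, $\Phi^2\le\frac2k\sum_i(|A_i|^2+|C_i-w/2|^2)$. Apply the unitary Fourier transform on the cycle. A root of unity $\omega\ne1$ contributes to this sum
$$|\hat b-\hat a|^2+|\hat b-\omega\hat a|^2\le(2+|1+\omega|)\big(|\hat a|^2+|\hat b|^2\big)\le\gamma_k^2\big(|\hat a|^2+|\hat b|^2\big).$$
The root $\omega=1$ contributes $\frac54|\hat b-\hat a|^2\le\frac52(|\hat a|^2+|\hat b|^2)$, and $\frac52<3\le\gamma_k^2$. Thus

$$\Phi(a,b)^2\le\frac{2\gamma_k^2}k\sum_i\big(|a_i|^2+|b_i|^2\big). \tag{5}$$

For $\beta\ge2$, the power mean inequality now gives $T\ge2k\,(\delta/(2\gamma_k))^\beta$, as required.

Second, if $(a,b)$ has a single nonzero entry and this entry has length $1$, then
$$\Phi=k^{-1/2}+\frac{3k-2}{2k^2}\le3^{-1/2}+\frac7{18}<1.$$
By subadditivity, $\Phi(a,b)\le\sum_i(|a_i|+|b_i|)$ in general.

Now let $\beta\le2$. Choose a linear form that is bounded above by $\Phi$ and equals $\Phi$ at our point $(a,b)$. Let $g_1,\dots,g_{2k}\in\mathbb R^d$ be its coefficients. The last bound gives $\max_j|g_j|\le1$, and (5) gives $\sum_j|g_j|^2\le2$. The conjugate exponent of $\beta$ is at least $2$, so Hölder's inequality yields $\delta\le2^{1-1/\beta}T^{1/\beta}$. □

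*Proof of Proposition 3.* If $\mathcal A_p$ errs, its output differs from the truth along a cycle of length $k\le n$. By optimality of the output, this cycle satisfies the hypothesis of Lemma 4 with $\delta=\delta(S)$. Hence the noise has $N^\beta\ge\Gamma_n(\beta)E^*(S)$. Lemma 1(a) gives $E(\mathcal A_p,S)\ge\Gamma_n(\beta)E^*(S)$.

For the upper bound, use (2) with a regular $2k$-gon of side $1$. Both skies have separation $\gamma_k$, so both have oracle exponent $2(\gamma_k/2)^\beta$. By Lemma 1(c) at the midpoint, any algorithm has exponent at most $2k\,2^{-\beta}$ on one of them. The ratio is $k\gamma_k^{-\beta}$. □

The same constant governs large catalogues.

**Proposition 4.** *Fix $d\ge2$, $\beta\ge1$, the density $f$, $p\in[1,2]$ and $\varepsilon\in(0,1)$. Put*
$$c=2^{1-\beta}\,\Gamma_\infty(\beta),\qquad\delta_n=\sigma\Big(\frac{\log n}c\Big)^{1/\beta}.$$
*As $n\to\infty$, the worst error probability of $\mathcal A_p$ over skies of separation at least $(1+\varepsilon)\delta_n$ tends to $0$. Over skies of separation at least $(1-\varepsilon)\delta_n$, the worst error probability of every algorithm tends to $1$.*

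*Proof.* Let $\delta=(1+\varepsilon)\delta_n$ and $M=\lceil16^\beta\rceil$. Call the sum of the $\beta$-th powers of the lengths of its noise vectors the *energy* of a set of objects. We claim that if $\mathcal A_p$ errs, then for some $i$ the objects within $4M^2\delta$ of $\mu_i$ have energy at least $c\delta^\beta$.

Since $c\le1$, we may assume that every noise vector is shorter than $\delta$. Take a wrongly matched cycle of length $k$, with the notations of Lemma 4, and let $r_i=\max(|a_i|,|b_i|)$. Minkowski's inequality applied to $e_i=B_i+C_i$ gives $\sum|e_i|^p\le4^p\sum r_i^p$.

If $k\le M$, let $I$ be the whole cycle. Otherwise, by averaging, choose a set $I$ of $M$ consecutive indices on which the same inequality holds. In both cases $|e_i|\le4M\delta$ on $I$, so the objects of $I$ lie within $4M^2\delta$ of one of them. If $k\le M$, their energy is at least $c\delta^\beta$ by Lemma 4. If $k>M$, then $M\delta^p\le16\,\delta^{p-1}\sum_Ir_i$, so their energy is at least $M(\delta/16)^\beta\ge\delta^\beta$. This proves the claim.

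A ball of radius $4M^2\delta$ contains at most $(8M^2+1)^d$ objects. By Lemma 1(a) and a union bound, the error probability is at most
$$n\exp\big(-(c-o(1))(\delta/\sigma)^\beta\big)\to0.$$

Now let $\delta=(1-\varepsilon)\delta_n$. There are two configurations of a fixed number $k$ of objects, with separation $\delta$ and different permutations, such that $N\big((m(\theta)-m(\theta'))/2\big)^\beta=c\delta^\beta$. Take an exchanged pair if $\Gamma_\infty=1$, and the minimizing regular polygon otherwise. By scaling and Lemma 1(b), the integral $\Omega$ of the minimum of their two densities satisfies
$$\Omega\ge n^{-(1-\varepsilon)^\beta-o(1)}.$$
Place $\lfloor n/k\rfloor$ copies far apart, and put the remaining objects far away. In each copy choose one of the two configurations by an independent fair coin. The Bayes probability of a correct matching is $(1-\Omega/2)^{\lfloor n/k\rfloor}$, which tends to $0$. □

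**Remark 2.** The cost does matter, even for Gaussian noise. Let $n=2$ and $\beta=2$. Given vectors $a,w$ and $g\ne0$, consider the observations
$$x_1=\tfrac{g-w-a}2,\qquad y_1=\tfrac{g+w+a}2,\qquad x_2=\tfrac{-g-w+a}2,\qquad y_2=\tfrac{-g+w-a}2.$$
The sky $\{g,-g\}$ has oracle exponent $2|g|^2$, and with $\tau=\mathsf{Id}$ it produces these observations with energy $|g|^2+|a|^2+|w|^2$. Suppose that a continuous even cost $J$ satisfies
$$J(g+w)+J(g-w)<J(a+w)+J(a-w).$$
Then the assignment with cost $J$ errs on a neighbourhood of these observations. By Lemma 1(b), its efficiency is at most $\frac12\big(1+(|a|^2+|w|^2)/|g|^2\big)$. This has two consequences.

- Let $J$ be a positive power of the $\ell_r$ norm. Take $w=0$, and take $a$ and $g$ in the directions that maximize and minimize $\|z\|_r/|z|$. The efficiency is at most $\frac12(1+d^{-|1-2/r|})$, which is less than $1$ for $r\neq2$.
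- Let $J=|\cdot|^p$ with $p>3$. Take $|a|=1$, $w=ta$ with $t>0$ small, and $g\perp a$. The condition on $J$ reads $|g|^2+t^2<1+(p-1)t^2+O(t^4)$, which is the expansion behind Bonami's two-point inequality [2]. It allows $|g|^2>1+t^2$, so $\mathcal A_p$ is not universal.

The simulations in [11] suggested that the infinity norm is preferable when the Gaussian noise is small. By Proposition 3, there is no sky on which it has a better exponent than least squares. By Remark 2, in the plane it loses at least a quarter of the exponent on some skies. We have not determined whether Proposition 3 extends to some powers $p\in(2,3]$.
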